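# Worst-Case Initial Values of the Chebyshev Chaotic Measurement Matrix: Every Sufficiently Long Orbit Gives Nearly Full Spark

Claude

*Autonomous unpublished manuscript*

**Abstract:** An $M\times N$ Chebyshev chaotic measurement matrix is fixed by an integer order $q$, a sample distance $d$ and one initial value. Existing recovery guarantees for it are probabilistic. We ask how much can be lost with the worst initial value. Suppose that the orbit is infinite, or finite but longer than a stated threshold. We prove that any $M-1-O(\log M/(d\log q))$ columns are then linearly independent, however large $N$ is. If $M$ exceeds an absolute constant, deleting one specified column makes any $M$ of the remaining columns independent. For $q^d\ge4$ this deletion cannot always be avoided, and the orbit threshold must be at least exponential in $M$. The proof locates the vanishing minors by means of a height bound for roots of polynomials with structured exponents. The results concern exact arithmetic and noiseless measurements.

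**Keywords:** compressed sensing; Chebyshev chaotic sequence; initial value; spark; Weil height

## 1. Introduction

In compressed sensing [1], a vector $x\in\mathbb R^N$ with at most $K$ nonzero entries is observed through

$$y=\Phi x,\qquad \Phi\in\mathbb R^{M\times N},\quad 2\le M<N. \tag{1}$$

Whether $y$ determines $x$ depends on the following quantity.

**Definition 1.** *The spark of $\Phi$ is the smallest size of a linearly dependent set of its columns. The matrix has full spark if any $M$ columns are independent.*

Every $K$-sparse vector is the unique sparsest solution of (1) exactly when the spark exceeds $2K$ [2]. Full spark is therefore the best possible behavior. Constructions attaining it are studied in [3].

Chaotic sequences allow a whole matrix to be generated from one number. Yu et al. [4] used the Logistic map, and Kafedziski and Stojanovski [5] compared several maps experimentally. Yi, Cui, Miao and Wu [6] used samples of a Chebyshev orbit. Treating the samples as independent, they proved the restricted isometry property (RIP) with high probability. Such results do not describe the initial values for which the construction fails.

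A short cycle obviously gives a bad matrix. We ask: *can an orbit that never repeats also give a matrix of small spark?* Transcendental initial values are easily seen to give full spark. The difficulty lies with the algebraic roots of the minors, whose degrees may be exponential in $MN$.

The closest general results concern linear recurrences. For an infinite orbit, a dependence among $K$ columns produces $M$ zeros of a simple nondegenerate recurrence of order at most $2K$. The theorem of Evertse, Schlickewei and Schmidt [7], as sharpened by Amoroso and Viada [8], then gives $M\le\exp(O(K^5\log K))$. We know of no better bound that is uniform in the initial value. We obtain $M\le K+O(\log K)$.

This paper makes two contributions:

- We prove a height bound for roots of polynomials in which the logarithmic loss of Dobrowolski's theorem [9] is replaced by a measure of the additive structure of the exponents.
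- We show that, for every infinite orbit, all singular square submatrices meet one short run of consecutive samples. This gives nearly full spark, and full spark after one column is deleted when $M$ is large. The same spark bounds hold for sufficiently long finite orbits.

Section 2 states the height bound and Section 3 applies it to the matrix. Section 4 examines sharpness. The longer proofs are in the appendices.

## 2. Chebyshev Chaotic Sequence and Height of the Initial Value

### 2.1. Chebyshev Chaotic Sequence

Fix integers $q\ge2$ and $d\ge1$, and put $Q=q^d$. Let $x_{n+1}=\cos(q\arccos x_n)$, with $x_0=\cos\theta$ and $\xi=e^{i\theta}$. The sampled sequence is

$$z_n=x_{nd}=\tfrac12\left(\xi^{Q^n}+\xi^{-Q^n}\right),\qquad n\ge0. \tag{2}$$

The *orbit length* $\Omega$ is the number of distinct values of $z_n$. It is finite exactly when $\xi$ is a root of unity. In that case, $\tau$ denotes the least $n$ for which the order of $\xi^{Q^n}$ is coprime to $Q$.

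### 2.2. The Weil Height

Let $h$ be the absolute logarithmic Weil height [10]. For nonzero algebraic $\alpha$, we have $h(\alpha^n)=|n|h(\alpha)$, and $h(\alpha)=0$ only for roots of unity. The normalized sum of $\log\max(|\alpha|_v,|\alpha|_v^{-1})$ over all places $v$ equals $2h(\alpha)$. Estimating at each place gives

$$h(\alpha+\alpha^{-1})\ge2h(\alpha)-\log2,\qquad h\!\left(\frac{f(\alpha)}{g(\alpha)}\right)\le2Eh(\alpha)+\log\max(\|f\|_1,\|g\|_1). \tag{3}$$

Here $f$ and $g$ are integer Laurent polynomials with exponents in $[-E,E]$, $g(\alpha)\ne0$, and $\|\cdot\|_1$ is the sum of the absolute values of the coefficients.

Dobrowolski [9] proved that, for an absolute constant $c'>0$,

$$\deg(\alpha)\,h(\alpha)\ge c'\big(\log(3\deg\alpha)\big)^{-3} \tag{4}$$

unless $\alpha$ is zero or a root of unity.

### 2.3. Structured Exponents and a Lower Bound for the Height

Applying (4) directly to a minor loses a power of $MN\log Q$. We remove the dependence on $N$ and $Q$. For a nonzero Laurent polynomial $f$, let $\operatorname{sp}(f)$ be its largest exponent minus its smallest.

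**Definition 2.** *Let $\kappa\ge3$. A nonzero $f\in\mathbb Q[X^{\pm1}]$ has complexity at most $\kappa$ if its exponents lie in $a(B\cap\Gamma)$, where $\Gamma$ is a lattice of rank at most $\kappa/\log\kappa$, $a:\Gamma\to\mathbb Z$ is a homomorphism, and $B\subset\Gamma\otimes\mathbb R$ is a compact, convex, origin-symmetric set containing at most $e^\kappa$ lattice points.*

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. If $f$ has complexity at most $\kappa$, and $\xi\ne0$ is a root of $f$ that is not a root of unity, then*

$$\operatorname{sp}(f)\,h(\xi)\ge c\,\kappa^{-3}. \tag{5}$$

**Proof.** The proof is in Appendix A.

Degree-free bounds for the Mahler measure of a whole polynomial were obtained in [11,12]. The bound in [12] is doubly exponentially small in the number of monomials, which is too weak here.

Our proof uses Dobrowolski's auxiliary polynomial in the hypersurface setting of Amoroso and David [13], together with a rank reduction familiar from additive combinatorics [14]. We combine these with a descent on $\operatorname{sp}(f)$. The descent is related to the principle that coprime multivariate polynomials have few common zeros on a sufficiently general one-parameter subgroup; see [15].

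## 3. Construction of the Measurement Matrix and Spark Analysis

### 3.1. Construction of the Measurement Matrix

We use the matrix of [6], numbering rows and columns from zero:

$$\Phi_{ij}=\sqrt{2/M}\;z_{i+jM},\qquad 0\le i<M,\quad 0\le j<N. \tag{6}$$

We call $i+jM$ the *index* of the entry. Put $U=3\log(2^{M+1}M!)$.

**Algorithm 1.** Selection of the column to delete.

1. If $x_0$ is transcendental, set $j^*=-1$.
2. If $x_0$ is algebraic and $\Omega=\infty$, let $j^*$ be the largest integer $j$ with $Q^{jM+M-1}h(\xi)\le U$.
3. If $\Omega<\infty$, set $j^*=\lfloor(\tau-1)/M\rfloor$.
4. Delete column $j^*$ if $0\le j^*<N$. Denote the resulting matrix by $\Phi^*$.

### 3.2. Spark Analysis

**Theorem 2.** *There is an absolute constant $C_0\ge1$ such that the following holds. Put*

$$\nu=1+\left\lfloor\frac{\log(C_0M^8)}{d\log q}\right\rfloor,\qquad V=M^2\log Q.$$

*Let $x_0\in[-1,1]$ be any initial value satisfying*

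$$\Omega>MN\exp(C_0V\log V), \tag{7}$$

*which includes every initial value with an infinite orbit. Then:*

*(i) The spark of $\Phi$ is at least $M+1-\nu$.*

*(ii) If $Q^M>C_0M^8$, then $\Phi^*$ has full spark.*

*(iii) If $\Omega=\infty$, one run of at most $\nu$ consecutive indices meets the main diagonal of every singular square submatrix of $\Phi$.*

The condition in (ii) excludes only finitely many pairs $(Q,M)$.

The idea is that $Q^nh(\xi)$ measures the arithmetic size of the $n$th sample. A minor cannot vanish if all its entries are arithmetically very small. On the other hand, an arithmetically very large entry cannot be a ratio of determinants formed from earlier entries. Since the size is multiplied by $Q$ at each step, few samples lie between these extremes.

The first two lemmas make this precise. In both, $\xi$ is algebraic and $\Omega=\infty$.

**Lemma 1.** *If a square submatrix is singular and its bottom-right entry has index $n$, then*

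$$Q^nh(\xi)\ge u:=\tfrac c4\,(10M^2\log M)^{-3}.$$

**Lemma 2.** *Suppose that a square submatrix is singular and that some entry of its last column has a nonzero cofactor. The largest index $n$ of such an entry satisfies $n\ge M+1$ and $Q^nh(\xi)\le U$.*

**Proof.** Both lemmas are proved in Appendix B. That appendix also shows that no minor vanishes when $x_0$ is transcendental.

**Lemma 3.** *Suppose that $\Omega$ is finite and satisfies (7), with $C_0$ sufficiently large. A square submatrix with consecutive rows is nonsingular if its main diagonal avoids the index $\tau-1$.*

**Proof.** The proof is in Appendix C.

**Proof of Theorem 2.** The transcendental case is immediate.

Suppose that $\Omega$ is finite. Lemma 3 gives (ii), because $\Phi^*$ does not contain the index $\tau-1$. Now take any $M-1$ columns of $\Phi$. Their first $M-1$ rows and their last $M-1$ rows form two square submatrices with disjoint main diagonals. One of them is nonsingular by Lemma 3, which gives (i).

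It remains to treat algebraic $\xi$ with $h=h(\xi)>0$. Since $U/u=O(M^7\log^4M)$, we may assume $U/u\le C_0M^8$. The set

$$\mathcal W=\{n:\ u\le Q^nh\le U\}$$

then consists of at most $\nu$ consecutive integers.

Given a singular square submatrix, take its smallest singular leading principal submatrix. The bottom-right entry of the latter has a nonzero cofactor, with the convention that an empty determinant equals $1$. By Lemmas 1 and 2, its index lies in $\mathcal W$. This proves (iii). Removing the at most $\nu$ rows that meet $\mathcal W$ leaves a matrix with no vanishing minor, which proves (i).

For (ii), every entry to the left of column $j^*$ satisfies $Q^nh\le UQ^{-M}<u$. By Lemma 1, all minors in that part of $\Phi$ are nonzero. Suppose that $j_1<\dots<j_k$ is a minimal dependent set of columns avoiding $j^*$, with $k\le M$. Then $j_k>j^*$.

If $j_k=j^*+1$, take the last $k$ rows. The cofactor of the bottom-right entry lies to the left of column $j^*$, so it is nonzero. Lemma 2 gives $Q^{j_kM+M-1}h\le U$, contrary to the choice of $j^*$.

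If $j_k\ge j^*+2$, take $k$ rows on which the first $k-1$ columns have rank $k-1$. Lemma 2 gives an entry of column $j_k$ with $Q^nh\le U$. This again contradicts the choice of $j^*$. $\square$

## 4. Results and Discussion

Under the hypotheses of Theorem 2, $\Phi$ identifies every $K$-sparse vector with $2K\le M-\nu$. Under the additional condition in (ii), $\Phi^*$ does so whenever $2K\le M$. We now examine three kinds of initial values.

**Case 1.** *Infinite orbits for which a deletion is necessary.*

**Proposition 1.** *For every $Q\ge4$ and $M\ge2$, and all sufficiently large $N$, some initial value with an infinite orbit gives a matrix that does not have full spark.*

**Proof.** The proof is in Appendix D.

Thus, for $Q\ge4$, the single deletion in Theorem 2(ii) is optimal. If $q^d>C_0M^8$, then $\nu=1$, and for large $N$ the smallest spark over all infinite orbits is exactly $M$. A sample distance of order $\log M$ therefore gives the best possible worst-case spark. We do not know whether the logarithmic loss in (i) is necessary for smaller distances.

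**Case 2.** *Long finite orbits with small rank.*

Let $s$ divide $M$, suppose $m=Q^s-1\ge3$, and take $\theta=2\pi/m^2$. Since $Q^{st}\equiv1+tm\pmod{m^2}$,

$$z_{i+st}=\cos\left(Q^i\theta+2\pi tQ^i/m\right).$$

By the addition formula for the cosine, the rows in each residue class modulo $s$ span a space of dimension at most two. Hence $\operatorname{rank}\Phi\le2s$.

The values $z_{st}$ with $0\le t<m$ are distinct, because $1+tm\equiv-(1+t'm)\pmod{m^2}$ would force $m\mid2$. When $3\mid M$, the choice $s=M/3$ gives $\Omega\ge Q^{M/3}-1$ and rank at most $2M/3$. The factor multiplying $MN$ in (7) must therefore be at least exponential in $M$, although we do not determine its optimal size.

For the parameters $q=8$, $d=5$, $M=40$ and $N=120$ used in [6], take $s=1$. The initial value $\cos(2\pi/32767^2)$ gives 4800 distinct entries and a matrix of rank at most two. Checking that the samples do not repeat is therefore not enough.

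**Case 3.** *Rational initial values.*

Let $x_0\notin\{0,\pm\frac12,\pm1\}$ be rational, and write $2x_0=a/b$ in lowest terms, with $b\ge2$. The minimal polynomial of $\xi$ is $bX^2-aX+b$, so $h(\xi)=\frac12\log b$. For $M\ge6$ this gives $Q^{M+1}h(\xi)>U$. Applying Lemma 2 to a smallest singular submatrix shows that no minor vanishes. This holds for every $N$, even when $d=1$.

Theorem 2 has no RIP analogue under the same hypothesis. As $x_0$ tends to $1$ through transcendental values, $\Phi$ tends to a matrix of rank one. Our results accordingly give no stability under noise or rounding.

## 5. Conclusions

In exact arithmetic, every infinite or sufficiently long Chebyshev orbit gives a measurement matrix of nearly full spark. The loss is at most one plus a constant times the ratio of $\log M$ to $d\log q$, the Lyapunov exponent of the sampled map. It does not depend on the signal length. Apart from finitely many pairs $(Q,M)$, deleting one explicitly located column removes the loss.

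## Appendix A

This appendix proves Theorem 1. Complexity is monotone in $\kappa$, so we may assume that $\kappa$ exceeds a large absolute constant. Write $\ell=\log\kappa$ and $h=h(\xi)$.

For a lattice $\Gamma$ of rank $r$, elements of $\mathbb Q[\Gamma]$ are written $F=\sum c_mY^m$. Put $F^a=\sum c_mX^{a(m)}$, and let $w(F)$ be the maximum minus the minimum of $a$ on the support of $F$. Newton polytopes add under multiplication, and hence so does $w$.

For a compact convex symmetric set $B$, let $|B|=\#(B\cap\Gamma)$. Counting in residue classes modulo $\lceil2R\rceil$ gives

$$|RB|\le(3R)^r|B|\qquad(R\ge1). \tag{A1}$$

Normalize volume so that $\Gamma$ has covolume one. Letting $R\to\infty$ gives $\operatorname{vol}B\le3^r|B|$. If the lattice points of $B$ span the space, a triangulation using all of them gives $|B|\le(r+1)!\operatorname{vol}B$.

**Lemma A1.** *In the setting of Theorem 1, there are a lattice $\Gamma$ of rank $1\le r\le\kappa/\ell$, a homomorphism $a:\Gamma\to\mathbb Z$, and a primitive polynomial $P\in\mathbb Z[\Gamma]$, irreducible over $\mathbb Q$, such that:*

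- *$P^a(\xi)=0$ and $1\le D:=w(P)\le\operatorname{sp}(f)$;*
- *the support of $P$ contains $0$ and generates $\Gamma$;*
- *for $B=\operatorname{conv}(\pm\operatorname{supp}P)$, the map $a$ is injective on $\kappa^{12}B\cap\Gamma$, and $|\kappa^{12}B|\le e^{C_1\kappa}$ with an absolute constant $C_1\ge1$.*

**Proof.** Start with the data of Definition 2. Replace $B$ by the convex hull of its lattice points, and $\Gamma$ by the lattice they generate. Put $\Lambda=4\kappa^{12}$.

If $\ker a$ contains a nonzero point of $\Lambda B\cap\Gamma$, choose a primitive such point $b$ and apply the projection $\pi:\Gamma\to\Gamma/\mathbb Zb$. The map $a$ descends, and the exponents of $f$ still come from lattice points of $\pi B$. The length of a fiber of $B$, in units of $b$, is a concave function on $\pi B$ and is at least $2/\Lambda$ at the origin. Hence $\operatorname{vol}(\pi B)\le r\Lambda\operatorname{vol}B$.

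Repeat this step as long as possible. The rank stays positive because $f$ is not a monomial. At the end, $a$ is injective on $2\kappa^{12}B\cap\Gamma$, and

$$|B|\le(r+1)!\,(r\Lambda)^r3^re^\kappa=e^{O(\kappa)},$$

where $r\le\kappa/\ell$ is the initial rank.

Lift $f$ to a polynomial supported in $B$, and choose an irreducible factor $P$ with $P^a(\xi)=0$. Normalize it to be primitive and to have $0$ in its support. Additivity of Newton polytopes gives $\operatorname{supp}P\subset2B$ and $w(P)\le\operatorname{sp}(f)$. Finally, pass to the lattice generated by $\operatorname{supp}P$ and apply (A1). $\square$

We keep these data below. Note that $|a|\le D$ on $B$.

**Lemma A2.** *If $r\ge2$ and $Dh\le\frac12\kappa^{-3}$, there is $G\in\mathbb Z[\Gamma]$, supported in $\kappa^4B$, with $G^a(\xi)=0$ and $P\nmid G$.*

**Proof.** *Step 1: a derivation.* Choose linearly independent $b_1,\dots,b_r\in\operatorname{supp}P$, and set $\lambda(m)=\det(m,b_2,\dots,b_r)$ in a basis of $\Gamma$. A nonzero value $|\lambda(m)|$ counts the lattice points in a half-open parallelepiped. Hence $|\lambda(m)|\le e^{C_1\kappa}$ for $m\in\kappa^3B\cap\Gamma$.

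Define $\partial Y^m=\lambda(m)Y^m$. The polynomial $\partial P$ is nonzero and is supported in $\operatorname{supp}P\setminus\{0\}$. Divisibility by $P$ would make it a constant multiple of $P$, so $P\nmid\partial P$.

*Step 2: an auxiliary polynomial.* Put $T=\lceil5C_1\kappa/\ell\rceil$ and $J=\lceil12rT\ell\rceil$. Some $L=1+jT$, with $1\le j\le J$, satisfies

$$|LB|\le(1+1/T)\,|(L-T)B|. \tag{A2}$$

Otherwise $|(1+JT)B|>\kappa^{6r}|B|$, contrary to (A1). We have $L=O(r\kappa^2/\ell)$, and in particular $L\le\kappa^3$.

Let $W$ be the rational vector space of polynomials $F$ supported in $LB$ that satisfy

$$(\partial^jF)^a(\xi)=0\qquad(0\le j<T).$$

It contains $P^T$ times every polynomial supported in $(L-T)B$. By (A2), $\operatorname{codim}W\le(\dim W)/T$.

The $j$th equation has coefficient vector $(\lambda(m)^j\xi^{a(m)})_m$. Its projective height, with Euclidean norms at the infinite places, is at most

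$$\tfrac12C_1\kappa+jC_1\kappa+2LDh\le TC_1\kappa+1.$$

The conjugates of these vectors span $W^\perp$ over $\overline{\mathbb Q}$. By duality and Hadamard's inequality, the logarithmic height of the subspace $W$ is at most $(TC_1\kappa+1)\operatorname{codim}W$.

The Bombieri–Vaaler form of Siegel's lemma [16] states that a nonzero rational subspace $W$ contains a nonzero integer vector whose logarithmic sup norm is at most $h(W)/\dim W$. We obtain a nonzero integer polynomial $F\in W$ with $\log\|F\|_\infty\le C_1\kappa+1$. Thus

$$\log\|F\|_1\le3C_1\kappa. \tag{A3}$$

Suppose that $F=P^jF_1$ with $j<T$ and $P\nmid F_1$. Then $\partial^jF\equiv j!(\partial P)^jF_1\pmod P$, so $G=\partial^jF$ proves the lemma. We may therefore assume that $F=P^TF_1$. By Gauss's lemma, $F_1$ has integer coefficients.

*Step 3: a prime.* For a character $\zeta$ of $\Gamma$ of finite order, let $P_\zeta$ be obtained from $P$ by the substitution $Y^m\mapsto\zeta(m)Y^m$. Call a prime $p$ *bad* if $P$ and $P_\zeta$ have a common factor over $\overline{\mathbb Q}$ for some $\zeta$ of order $p$. We claim that there are $O(\kappa)$ bad primes.

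Up to units, the $t$ absolutely irreducible factors of $P$ are distinct and conjugate. Their supports are therefore translates of one another. Comparing their widths with respect to $\lambda$ gives $t\le2e^{C_1\kappa}$. A character that fixes one factor up to a unit is constant on the support of every factor. It is then constant on $\operatorname{supp}P$, and so is trivial.

For a positive integer $n$, call two factors $n$-equivalent if a character of order dividing $n$ carries one to the other, up to a unit. Galois transitivity shows that all classes have the same size. If $p\nmid n$ is bad, then $np$-equivalence is strictly coarser than $n$-equivalence, because stabilizers are trivial. The class size thus at least doubles. There are consequently at most $\log_2t$ bad primes.

Put $x=\kappa^2$ if $r=2$, and $x=C_2\kappa\ell$ if $r\ge3$, where $C_2$ is a large absolute constant. By the prime number theorem, $[x,2x]$ contains a prime $p$ that is not bad. From $L=O(r\kappa^2/\ell)$ and $r\le\kappa/\ell$, we obtain in both cases

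$$p\ge\kappa,\qquad p^{r-1}>2L,\qquad pL\le\kappa^4. \tag{A4}$$

*Step 4: the second relation.* Set $G=F(Y^p)$. It is invariant under all $p^r$ characters of order dividing $p$. If $P\mid G$, the corresponding polynomials $P_\zeta$ would be pairwise coprime divisors of $G$. This would give $p^rD\le w(G)\le2pLD$, contrary to (A4).

Finally, write $P(Y^p)=P^p+pP_1$ with $P_1\in\mathbb Z[\Gamma]$. Since $P^a(\xi)=0$,

$$\beta:=G^a(\xi)=p^T\big(P_1^T\,F_1(Y^p)\big)^a(\xi).$$

The polynomial in parentheses has integer coefficients. Its support lies in $p$ times the Newton polytope of $F$, and hence in $pLB$. Use this expression at the finite places and (A3) at the infinite places. If $\beta\ne0$, the product formula gives

$$0\le\log\|F\|_1-T\log p+2pLDh\le3C_1\kappa-5C_1\kappa+\kappa<0.$$

Hence $\beta=0$. $\square$

**Lemma A3.** *If $G$ is as in Lemma A2, then $\xi$ is a root of a nonzero Laurent polynomial $g$ of complexity at most $C_1\kappa$ with $\operatorname{sp}(g)\le D/\kappa$.*

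**Proof.** Multiply $P$ and $G$ by monomials so that, on each support, the minimum of $a$ is attained at the origin. Both supports then lie in $B'=2\kappa^4B$. Put

$$D'=w(G),\qquad S=\lceil\kappa(D+D')/D\rceil\le3\kappa^5,$$

$$\mathcal X_R(t)=\{m\in RB'\cap\Gamma:\ 0\le a(m)<t\},\qquad s_R=\#\mathcal X_R(D)+\#\mathcal X_R(D').$$

For $1\le R\le\kappa^7+2$, we have $RB'\subset\kappa^{12}B$, so $1\le s_R\le2e^{C_1\kappa}$. Some odd $R\le\kappa^7$ therefore satisfies $s_{R+2}\le e^{1/S}s_R$. Otherwise these counts would exceed $e^{\kappa^2/7}$.

Consider the linear map $(A_1,A_2)\mapsto A_1P+A_2G$, where $A_1$ is supported in $\mathcal X_R(D')$ and $A_2$ in $\mathcal X_R(D)$. An element of its kernel has $P\mid A_2$. A nonzero $A_2$ would have width less than $D$, so the map is injective.

Its image is supported in $\mathcal X=\mathcal X_{R+1}(D+D')$. Choose $m_P\in\operatorname{supp}P$ with $a(m_P)=D$. Subtracting $m_P$ from the points of $\mathcal X$ with $a(m)\ge D$ shows that $\#\mathcal X\le s_{R+2}$. The image therefore has dimension

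$$s_R>(1-1/S)\,\#\mathcal X.$$

Divide $[0,D+D')$ into $S$ equal intervals. For one of them, at least $\#\mathcal X/S$ points of $\mathcal X$ have their $a$-value in that interval. By counting dimensions, the image contains a nonzero $H$ supported on these points.

Now $H^a(\xi)=0$ and $w(H)\le D/\kappa$. Since $a$ is injective on $\kappa^{12}B\cap\Gamma$, the polynomial $g=H^a$ is nonzero. It has the required complexity by Lemma A1. $\square$

**Proof of Theorem 1.** Choose $\kappa_0\ge C_1^3$ large enough for the lemmas, and let $c=\min\{\frac12,c'(3C_1)^{-3}\}$. Suppose that some pair $(f,\kappa)$ with $\kappa\ge\kappa_0$ violates (5) for the given $\xi$. Choose such a pair with $\operatorname{sp}(f)$ minimal, and apply Lemma A1.

If $r=1$, identify $\Gamma$ with $\mathbb Z$. The number $\xi^{a(1)}$ has degree at most $D/|a(1)|\le e^{C_1\kappa}$. By (4), $Dh\ge c\kappa^{-3}$, a contradiction.

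If $r\ge2$, Lemmas A2 and A3 give a polynomial $g$ of complexity at most $C_1\kappa$ with $g(\xi)=0$ and

$$\operatorname{sp}(g)\,h<c\kappa^{-4}\le c(C_1\kappa)^{-3}.$$

Since $\operatorname{sp}(g)<\operatorname{sp}(f)$, this contradicts minimality. Decreasing $c$ covers $3\le\kappa<\kappa_0$. $\square$

## Appendix B

Take rows $i_1<\dots<i_k$ and columns $j_1<\dots<j_k$, and put $E_{st}=Q^{i_s}Q^{j_tM}$. Up to a nonzero factor, the corresponding minor is $f(\xi)$, where

$$f(X)=\det\left(X^{E_{st}}+X^{-E_{st}}\right)_{s,t\le k}.$$

By the strict rearrangement inequality, the largest exponent $\sum_sE_{ss}$ occurs exactly once in the expansion. Thus $f\ne0$, which settles the transcendental case. Also,

$$\operatorname{sp}(f)=2\sum_sE_{ss}\le4E_{kk}.$$

**Proof of Lemma 1.** Every exponent of $f$ is a combination of the $k^2$ integers $E_{st}$ with coefficients in $\{0,\pm1\}$. Taking $B=[-1,1]^{k^2}$ shows that $f$ has complexity at most $10M^2\log M$. Apply Theorem 1, noting that $E_{kk}=Q^n$. $\square$

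**Proof of Lemma 2.** This is a gap argument of the kind used by Lenstra [17]. Let $\Delta_s(X)$ be the cofactors of the last column, and let $s$ be maximal with $\Delta_s(\xi)\ne0$. With $E=E_{sk}=Q^n$, expansion along that column gives

$$\xi^E+\xi^{-E}=-\frac{g(\xi)}{\Delta_s(\xi)},\qquad g=\sum_{s'<s}\left(X^{E_{s'k}}+X^{-E_{s'k}}\right)\Delta_{s'}.$$

If $s=1$, then $\xi$ is a root of unity, which is excluded. Hence $i_s\ge1$ and $j_k\ge1$, so $n\ge M+1$.

The exponents of each cofactor have absolute value at most

$$\sum_{t<k}Q^{M-1+j_tM}\le\frac{Q^{j_kM-1}}{1-Q^{-M}}\le\frac E3.$$

Those of $g$ therefore have absolute value at most $E/2+E/3$. Both $\|g\|_1$ and $\|\Delta_s\|_1$ are at most $2^kk!$. By (3),

$$2Eh(\xi)-\log2\le\tfrac53Eh(\xi)+\log(2^kk!).$$

Thus $Eh(\xi)\le U$. $\square$

## Appendix C

**Proof of Lemma 3.** Let $m_n$ be the order of $\xi^{Q^n}$, so that $m_{n+1}=m_n/\gcd(m_n,Q)$. Put $A=\exp(C_3V\log V)$, where $C_3$ is a large absolute constant. For $C_0$ large enough, (7) gives $\Omega>2MNA$.

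Let $n_1<\dots<n_k$ be the indices in the top row of the submatrix. By assumption, $n_1\ne\tau-1$. We use induction on $k$ and distinguish two cases.

(1) *Suppose $n_1\ge\tau$.* Put $\eta_t=\xi^{Q^{n_t}}$. We first show that the quotient of any two members of the list $\eta_1^{\pm1},\dots,\eta_k^{\pm1}$ has order greater than $A$.

If $\eta_t^2$ had order at most $A$, then $\Omega\le MN+2A$. Any other quotient of order $m\le A$ would give

$$\eta_t^{Q^n}=\epsilon\,\eta_t^{\pm1},\qquad\epsilon^m=1,\quad0<n<MN.$$

The samples $z_{n_t},z_{n_t+n},z_{n_t+2n},\dots$ would then take at most $m$ values, so $\Omega\le MN+nm$. Both conclusions contradict $\Omega>2MNA$.

Let $L$ be the order of $Q$ modulo $m_\tau$. For one of these quotients $\omega$, of order $m$, let $L'$ be the order of $Q$ modulo $m$. Then $L'\mid L$ and $L'\ge\log m/\log Q$. Orthogonality gives

$$\sum_{b\bmod m}\Big|\frac1L\sum_{i<L}\omega^{bQ^i}\Big|^2=\frac m{L'}.$$

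Let $\varphi$ be Euler's function. Since $m/\varphi(m)=O(\log\log m)$, the average of the summand over the units $b$ modulo $m_\tau$ is at most

$$\frac{m\log Q}{\varphi(m)\log m}<\frac1{4M^2},$$

provided $C_3$ is large enough.

There are fewer than $4M^2$ ordered pairs in the list. Hence, for some unit $b$, the Gram matrix of the $2k$ vectors $L^{-1/2}(\eta_t^{\pm bQ^i})_{i<L}$ is at Frobenius distance less than one from the identity. These vectors are independent. By Galois conjugation, they are also independent for $b=1$.

It follows that the rows $\rho_i=(z_{n_t+i})_{t\le k}$, for $i\ge0$, span $\mathbb Q(\eta_1)^k$. We finish with the usual Moore determinant argument; see [18]. The automorphism $\eta_1\mapsto\eta_1^Q$ sends $\rho_i$ to $\rho_{i+1}$. If a row lies in the span of its predecessors, that span therefore contains all later rows. Thus $\rho_0,\dots,\rho_{k-1}$ are independent.

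(2) *Suppose $n_1\le\tau-2$.* By induction, the cofactor of the top-left entry is nonzero. After the normalizing factor is removed, all other entries lie in $\mathbb Q(z_{n_1+1})$. Singularity would therefore give $z_{n_1}\in\mathbb Q(z_{n_1+1})$.

Some prime divisor of $Q$ divides both $m_{n_1+1}$ and $m_{n_1}/m_{n_1+1}$. Hence $\varphi(m_{n_1})>\varphi(m_{n_1+1})$. Also $m_{n_1+1}\ge3$, since otherwise $\Omega\le MN+2$. As $z_n$ has degree $\varphi(m_n)/2$ whenever $m_n\ge3$, the inclusion is impossible. $\square$

## Appendix D

**Proof of Proposition 1.** For $\phi\in\mathbb R^M$, put

$$\mathcal D(\phi)=\det\big(\cos(Q^i\phi_j)\big)_{0\le i<M,\ 1\le j\le M}.$$

The function $\cos(Q^{M-1}t)$ has at least $2Q^{M-2}\ge M$ zeros in $(0,\pi/2)$. A nonzero combination of the functions $\cos(Q^it)$ with $i<M-1$ has at most $Q^{M-2}$ zeros there. We can therefore choose $M$ distinct zeros $\phi_j^*$ of $\cos(Q^{M-1}t)$ in this interval for which the leading $(M-1)\times(M-1)$ minor is nonzero. Then

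$$\mathcal D(\phi^*)=0,\qquad\partial_M\mathcal D(\phi^*)\ne0.$$

We claim that $\mathcal D$ does not vanish identically on any affine hyperplane through $\phi^*$. Along a direction $b$ whose coordinates have distinct nonzero absolute values, $\mathcal D$ has a unique largest frequency, by the rearrangement inequality. The direction space of such a hyperplane would thus have to be $\{b_j=0\}$ or $\{b_j=\pm b_l\}$.

The vectors $(\cos Q^it)_{i<M}$ span $\mathbb R^M$ as $t$ varies. In the first case, column $j$ would therefore be zero, although $\cos\phi_j^*>0$. In the second case, columns $j$ and $l$ would be dependent throughout the hyperplane. With $\alpha=\phi_j^*$ and $\beta=\pm\phi_l^*$, this gives

$$\cos(\alpha+t)\cos Q(\beta+t)=\cos(\beta+t)\cos Q(\alpha+t)\qquad\text{for all }t.$$

Comparing the frequencies $Q\pm1$ yields $(Q\pm1)(\alpha-\beta)\in2\pi\mathbb Z$. Hence $\alpha-\beta\in\pi\mathbb Z$, which is false. The claim follows.

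Laurent's theorem [19] states that the torsion points on the zero set of a Laurent polynomial lie in finitely many torsion cosets contained in that zero set. Near $\phi^*$, the zeros of $\mathcal D$ in $(\pi\mathbb Q)^M$ consequently lie in finitely many affine subspaces of codimension at least two.

The zero set of $\mathcal D$ is a smooth hypersurface near $\phi^*$. We can thus choose a small closed box $I_1\times\dots\times I_M$ that contains no zero in $(\pi\mathbb Q)^M$, and on whose two faces in the last coordinate $\mathcal D$ has opposite signs.

Choose $j_1<\dots<j_M$ successively, with large enough gaps that there are nested intervals $J_1\supset\dots\supset J_M$ for which $Q^{j_tM}J_t$ is a translate of $I_t$ by a multiple of $2\pi$. By the intermediate value theorem, some $\theta\in J_M$ satisfies

$$\mathcal D(Q^{j_1M}\theta,\dots,Q^{j_MM}\theta)=0.$$

The choice of the box gives $\theta\notin\pi\mathbb Q$. Hence $x_0=\cos\theta$ has an infinite orbit, and columns $j_1,\dots,j_M$ are dependent whenever $N>j_M$. $\square$
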